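# On the Advantage of Adaptive Data Collection for Crowdsourced Classification: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing system can spread its labels evenly over the tasks, or direct them to the tasks that remain in doubt. Manino, Tran-Thanh and Jennings quantified the difference. Uncertainty sampling and information gain maximisation coincide, and their error exponent is the drift of the log-odds. This exponent is at least four times the one guaranteed for uniform allocation. In this paper we give a short proof of this result. The existing argument follows one stopped random walk per task. We use a single walk of fixed length, which is the same for every policy, and a deterministic load-balancing argument. The proof needs no stopping times and also covers crowds with unbounded weights. We further show that the prefactor in the published bound for uncertainty sampling is false in general, and we supply a correct one.

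## 1 Introduction

Labels bought from a crowd are noisy, so each task is usually labelled several times. With an average of $R$ labels per task, the error decays like $\exp(-cR)$ [Karger *et al.*, 2014]. The constant $c$ depends on how the labels are collected. Uniform allocation (`UNI`) fixes the assignment in advance, whereas uncertainty sampling (`US`) and information gain maximisation (`IG`) react to the answers received.

Manino *et al.* [2018], henceforth MTJ, compare these policies in terms of the average amount $\mu$ by which a label moves the log-odds towards the truth. Their main result, spread over their Theorems 1 to 5, is the following.

> *Under weighted majority voting, `US` and `IG` are equivalent. In the limit of many tasks, their error exponent is exactly $c_{ada}=\mu$. For bounded weights, this is at least four times the constant $c_{uni}$ that Hoeffding's inequality guarantees for `UNI`.*

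The difficult part is the exponent of `US`. MTJ stop the log-odds of each task at a threshold, apply Wald's equation and estimate the overshoot. They then use the finite variance of the stopping times to pass from an expected budget to a fixed one. An earlier analysis relies on gambler's ruin estimates [Manino *et al.*, 2016], and a later one again on Wald's equation [Manino *et al.*, 2019a]. We know of no proof that avoids stopped walks, although we have not been able to consult the journal article [Manino *et al.*, 2019b].

The ideas that let us avoid them come from neighbouring problems. Graham [1966] analyses greedy scheduling through the last job placed on a machine, and Locatelli *et al.* [2016] use the last pull of an arm similarly in thresholding bandits. Closest to our argument, Ouhamma *et al.* [2021] consider the time at which the smallest index of a bandit algorithm peaks, and observe that only one arm is sampled afterwards. Their error bounds, however, still go through a hitting time for each arm.

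In this paper we make three contributions. First, we combine these ideas with one identity: the correctly signed log-odds of all tasks add up to a random walk that the policy cannot influence. The upper bound then follows from the law of large numbers, and the lower bound from Jensen's inequality. Second, we replace the derivative computations behind the equivalence and the factor four with one standard identity each. Third, we correct the inequality printed as Theorem 2 of MTJ. Its exponent is right, and we prove it for every crowd, but its prefactor fails on a simple example.

Section 2 fixes the model. Section 3 states the results, with Theorems 1 to 5 numbered as in MTJ. Section 4 treats unknown accuracies, and Section 5 concludes. Appendix A contains the proofs.

## 2 Preliminaries

We use the one-coin model of Dawid and Skene [1979]. There are $M$ tasks, with independent and uniform classes $y_i\in\{\pm1\}$, and a budget of $B=MR$ labels. In round $t$ a worker of accuracy $p_t\in(0,1)$ arrives. The policy chooses a task $i_t$ and receives the label $x_t=\xi_t y_{i_t}$, where $\xi_t\in\{\pm1\}$ and $\mathbb P(\xi_t=1\mid p_t)=p_t$.

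As in the proofs of MTJ, the pairs $(p_t,\xi_t)$ are i.i.d. and independent of the classes. We exclude the crowd in which $p_t=1/2$ almost surely. A policy may use the past observations, the current $p_t$ and independent randomness. Limits $M\to\infty$ are taken with $R$ fixed.

### 2.1 Label Aggregation

Weighted majority voting [Nitzan and Paroush, 1982] uses the weights $w_t=\log(p_t/(1-p_t))$ and the scores

$$z_i^t=\sum_{u\le t:\ i_u=i}x_uw_u,\qquad z_i=z_i^B.$$

It predicts $\hat y_i=\operatorname{sign}(z_i)$, with ties broken at random.

The choices of the policy contribute factors to the likelihood that do not depend on the classes. By Bayes' rule, the classes are therefore independent given the first $t$ rounds, with log-odds $z_i^t$. Write $\sigma(z)=1/(1+e^{-z})$, and let $I$ be an independent, uniformly random task. The error rate is

$$P_e=\mathbb P(\hat y_I\ne y_I)=\mathbb E\{\sigma(-|z_I|)\}.\tag{1}$$

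For a policy that treats the tasks symmetrically, this is also the error probability of each individual task.

### 2.2 Label Collection

**Uniform Allocation (`UNI`).** Each task receives at least $\lfloor R\rfloor$ labels, in rounds fixed in advance [Karger *et al.*, 2014].

**Uncertainty Sampling (`US`).** Round $t$ goes to a task that minimises $|z_i^{t-1}|$, with any rule for ties [Lewis and Gale, 1994].

**Information Gain Maximisation (`IG`).** Round $t$ goes to a task that maximises the expected Kullback-Leibler divergence of the updated posterior from the current one [Simpson and Roberts, 2014].

## 3 Data Collection with Known Accuracies

### 3.1 Modelling as a Single Random Walk

Following MTJ, we call $s_t=\xi_tw_t$ a *step*. Round $t$ adds $s_t$ to $y_iz_i$ for the chosen task $i$, whichever task that is. Hence every policy satisfies

$$\sum_{i=1}^M y_iz_i=\sum_{t=1}^B s_t.\tag{2}$$

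The steps are i.i.d. copies of a variable $s$, which obeys the usual identity for a log-likelihood ratio:

$$\mathbb E\{e^{-s}\}=\mathbb E\Big\{p\cdot\frac{1-p}{p}+(1-p)\cdot\frac{p}{1-p}\Big\}=1.\tag{3}$$

In particular, the negative part of $s$ is integrable. The drift $\mu=\mathbb E\{s\}=\mathbb E\{(2p-1)w\}$ therefore exists and lies in $(0,\infty]$. MTJ denote it by $\mathbb E\{f_s\}$.

### 3.2 Performance of the `UNI` Policy

We call the steps *subgaussian* with parameter $\gamma>0$ if $\mu<\infty$ and

$$\mathbb E\{e^{\lambda s}\}\le\exp(\lambda\mu+\gamma^2\lambda^2/2)\quad\text{for all }\lambda\in\mathbb R.\tag{4}$$

MTJ print this condition without the term $\lambda\mu$, which would force $\mu=0$. Their proofs use the form above.

Hoeffding's lemma [Hoeffding, 1963] states that a variable $X$ with values in an interval of length $\ell$ satisfies $\mathbb E\{e^{\lambda X}\}\le\exp(\lambda\mathbb E\{X\}+\ell^2\lambda^2/8)$ for all real $\lambda$. Thus $|s|\le a$ implies Equation 4 with $\gamma=a$.

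**Theorem 1.** *For subgaussian steps, `UNI` satisfies $P_e\le\exp(-c_{uni}\lfloor R\rfloor)$, where $c_{uni}=\mu^2/(2\gamma^2)$.*

This is the standard Chernoff bound, which we include for completeness.

### 3.3 Performance of the `US` Policy

Equation 2 fixes the total amount of evidence, so a policy can only decide how it is shared. The `US` policy shares it almost evenly: all tasks but one end with $|z_i|$ at least the average of the $y_iz_i$, less one step.

**Theorem 2.** *For every crowd and every $a>0$, `US` satisfies*

$$\limsup_{M\to\infty}P_e\le\exp\big(a-R\,\mathbb E\{\min(s,a)\}\big).\tag{5}$$

*If $|s|\le a$, the right-hand side is $\exp(a-\mu R)$.*

The limit $M\to\infty$ also appears in the proof of MTJ. Some such condition is needed, since `US` and `UNI` coincide when $M=1$.

**Theorem 3.** *For every crowd, every policy and every $M$,*

$$P_e\ge\exp(-\mu R-1.22).\tag{6}$$

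Since $1.22<\log2+0.56$, this implies the bound $\frac12\exp(-\mu R-\mathbb E\{|s|\}-0.56)$ that MTJ state for `US`. Inequalities of this kind are classical in hypothesis testing (see [Kaufmann *et al.*, 2016]). Our proof keeps MTJ's comparison between the mean of $|z_i|$ and the mean of $y_iz_i$, but makes it at the fixed time $B$.

**Corollary 1.** *For every crowd, the exponent of `US` is $c_{ada}=\mu$. That is, if $P(R)$ is either the upper or the lower limit of $P_e$ as $M\to\infty$, then $-\frac1R\log P(R)\to\mu$ as $R\to\infty$.*

The next two propositions concern only the prefactor, and the main result does not depend on them. Theorem 2 of MTJ asserts that $P_e\le\exp(\mu-\mu R)$. Their Equation 20 assigns mean $\mu$ to the step that crosses the threshold. However, large steps are more likely to be the crossing one, and the assertion fails.

**Proposition 1.** *There is a crowd with bounded weights such that, at $R=2$, we have $\exp(\mu-\mu R)<0.18$ but $P_e\ge1/4$ for every policy and every $M$. Moreover, the bound $\exp(a-\mu R)$ in Theorem 2 cannot be replaced by $C\exp(\theta a-\mu R)$ for any absolute constants $C$ and $\theta<1$.*

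Our argument also gives a bound for finite $M$, which recovers the printed inequality when the largest weight is moderate relative to the drift.

**Proposition 2.** *If $|s|\le a$ and $\kappa=\min(a,a^2/8)$, then `US` satisfies*

$$P_e\le\frac1M+\exp\Big(\kappa-\mu R+\frac{a^2R}{2M}\Big).\tag{7}$$

*In particular, $\limsup_{M\to\infty}P_e\le\exp(\mu-\mu R)$ whenever $a^2\le8\mu$.*

### 3.4 Performance of the `IG` Policy

The expected information gain is a mutual information. It can therefore be computed from the entropy of the label, a device we take from Houlsby *et al.* [2011]. The least predictable label is the one on the most uncertain task.

**Theorem 4.** *If $w_t\ne0$, the tasks that maximise the expected information gain are exactly those that minimise $|z_i^{t-1}|$.*

A label of weight zero changes no score, wherever it is placed. Thus all the results of Section 3.3 hold for `IG` too.

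### 3.5 Policy Comparison

**Theorem 5.** *For subgaussian steps and any valid parameter $\gamma$, we have $c_{ada}/c_{uni}\ge4$.*

MTJ prove this for bounded steps with $\gamma=a$, by identifying an extremal distribution and comparing derivatives. Here it is Equation 4 evaluated at $\lambda=-1$. As in their paper, $c_{uni}$ is the constant guaranteed by Theorem 1, and the true exponent of `UNI` may be larger.

## 4 Data Collection with Unknown Accuracies

Suppose now that the accuracies are hidden and only $\bar p=\mathbb E\{p\}\ne1/2$ is known. Give every label the weight $\bar w=\log(\bar p/(1-\bar p))$.

**Theorem 6.** *With these weights, `UNI` satisfies $P_e\le\exp(-\frac12(2\bar p-1)^2\lfloor R\rfloor)$, while `US` and `IG` satisfy*

$$\limsup_{M\to\infty}P_e\le\exp\big(|\bar w|(1-R|2\bar p-1|)\big).\tag{8}$$

*The exponent in the second bound is at least four times that in the first.*

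These are the bounds in Theorems 6, 7 and 10 of MTJ. They too derive them for equal weights, and transfer them to inference methods assumed to be at least as accurate. The same transfer applies here. We do not treat their Theorems 8 and 9, which concern estimated weights and play no part in the comparison of the policies.

## 5 Conclusions

We have derived the advantage of adaptive data collection from two identities. Equation 2, together with the greedy rule, determines the exponent of the adaptive policies, and Equation 3 gives the factor four. Our argument requires that the distribution of a step does not depend on the task. Tasks of unequal difficulty would therefore need a weighted version of Equation 2, which we leave open.

## A Proofs

**Proof of Theorem 1.** Under `UNI`, $y_iz_i$ is a sum of $n\ge\lfloor R\rfloor$ independent steps, and an error requires $y_iz_i\le0$. With $\lambda=-\mu/\gamma^2$, Markov's inequality and Equation 4 give

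$$\mathbb P(y_iz_i\le0)\le\big(\mathbb E\{e^{\lambda s}\}\big)^n\le\exp\big(-n\mu^2/(2\gamma^2)\big).\qquad\square$$

**Proof of Theorem 2.** Define

$$L=\max_{0\le t\le B}\ \min_i|z_i^t|,\qquad T=\frac1M\sum_{t=1}^B\min(s_t,a).$$

The following two facts hold on every run.

*(i) At most one task ends with $|z_i|<L$.* At a time when the maximum is attained, no task is below $L$. Each later round moves only one task. If exactly one task is below $L$, then `US` moves that one. So there are never two.

*(ii) $T\le L+a$.* Just before its last label, a task had the smallest absolute score. Its earlier steps therefore sum to at most $L$. Capping the steps at $a$ cannot increase that sum, and the capped last step adds at most $a$. So the capped steps of each task total at most $L+a$, which also holds for a task with no labels. Now average over the tasks.

By Equation 1 and these two facts,

$$P_e\le\frac1M+\mathbb E\{\sigma(-L)\}\le\frac1M+\mathbb E\{\sigma(a-T)\}.$$

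As $M\to\infty$, the law of large numbers gives $T\to R\,\mathbb E\{\min(s,a)\}$ in probability. Equation 5 follows because $\sigma$ is bounded and continuous, and $\sigma(z)\le e^z$. $\square$

**Proof of Theorem 3.** We may assume $\mu<\infty$. Let $v=|z_I|$. Given $I$ and the observations, $y_Iz_I$ equals $-v$ with probability $\sigma(-v)$, and $v$ otherwise. Taking expectations in Equation 2 therefore gives

$$\mu R=\mathbb E\{v-2v\sigma(-v)\}\ge\mathbb E\{v-2ve^{-v}\}.$$

Also, $-\log\sigma(-v)=v+\log(1+e^{-v})\le v+e^{-v}$. By Equation 1 and Jensen's inequality,

$$-\log P_e\le\mathbb E\{v+e^{-v}\}\le\mu R+\mathbb E\{(2v+1)e^{-v}\}\le\mu R+\frac2{\sqrt e}.$$

The last step uses $v+\frac12\le e^{v-1/2}$. Finally, $2/\sqrt e<1.22$. $\square$

**Proof of Corollary 1.** By Theorems 2 and 3, for every $a>0$,

$$\mathbb E\{\min(s,a)\}-\frac aR\le-\frac1R\log P(R)\le\mu+\frac{1.22}R.$$

Let $R\to\infty$, and then let $a\to\infty$ using monotone convergence. $\square$

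**Proof of Theorem 4.** Condition on the past and on $p_t$. A label $x=\xi_ty_i$ changes only the posterior of $y_i$. Its expected information gain is therefore the mutual information between $y_i$ and $x$, which equals

$$H(x)-H(x\mid y_i)=H(x)-H(\xi_t),$$

where $H$ denotes entropy. The last term does not depend on $i$. The entropy of a $\pm1$ variable is strictly decreasing in the absolute value of its mean, and here

$$|\mathbb E\{x\}|=|2p_t-1|\tanh\big(|z_i^{t-1}|/2\big).$$

For $p_t\ne1/2$, this is strictly increasing in $|z_i^{t-1}|$. $\square$

**Proof of Theorem 5.** Equations 3 and 4 give $1=\mathbb E\{e^{-s}\}\le\exp(\gamma^2/2-\mu)$. Hence $\gamma^2\ge2\mu$, and $c_{ada}/c_{uni}=2\gamma^2/\mu\ge4$. $\square$

This completes the proof of the main result. The remaining proofs concern the supplementary statements.

**Proof of Proposition 1.** Let a worker be an expert of weight $a$ with probability $\delta\in(0,1/2)$, and have weight zero otherwise. Then $\mu=\delta a\tanh(a/2)$. At $R=2$, the expected number of expert labels is $2\delta M$. Task $I$ therefore receives none with probability at least $1-2\delta$, and in that case $z_I=0$. By Equation 1, $P_e\ge\frac12-\delta$.

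For the first claim, take $\delta=1/4$ and $a=\log999$. Then $\mu=\frac{0.998}{4}\log999>1.72$, so $e^{-\mu}<0.18$. For the second, fix $\delta$ with $2\delta>\theta$ and let $a\to\infty$. Then $C\exp(\theta a-2\mu)\to0$, while $P_e\ge\frac12-\delta$.

The example can also be given a density, by spreading the two weights over $[0,\eta]$ and $[a-\eta,a]$. Since $\sigma(-v)\ge\frac12-\frac v4$ for $v\ge0$, the lower bound on $P_e$ drops by at most $R\eta/4$. The drift is continuous as $\eta\to0$. $\square$

**Proof of Proposition 2.** The case $M=1$ is trivial. Otherwise, take $L$ and $T$ as in the proof of Theorem 2, noting that capping now has no effect. Set aside a task with the smallest $|z_i|$.

The other values $|z_i|$ are at least $L$ by fact (i). They are at most $L+a$, because each labelled task had absolute score at most $L$ before its last label. Their average $m$ is at least the average of all the $|z_i|$, so $m\ge T$ by Equation 2.

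The average of $e^{-|z_i|}$ over these tasks is at most $e^{-L}\le e^{a-m}$. By Hoeffding's lemma, applied to a uniform choice among them, it is also at most $e^{a^2/8-m}$. Equation 1 thus gives $P_e\le1/M+e^{\kappa}\,\mathbb E\{e^{-T}\}$. Finally, Equation 4 with $\gamma=a$ and $\lambda=-1/M$ yields

$$\mathbb E\{e^{-T}\}=\big(\mathbb E\{e^{-s/M}\}\big)^{MR}\le\exp\Big(-\mu R+\frac{a^2R}{2M}\Big).\qquad\square$$

**Proof of Theorem 6.** The signs $\xi_t$ are i.i.d. with $\mathbb P(\xi_t=1)=\bar p$. With the accuracies hidden, the process is therefore that of a crowd in which every worker has known accuracy $\bar p$. Apply Theorems 1, 2, 4 and 5 with $a=\gamma=|\bar w|$ and $\mu=|\bar w|\,|2\bar p-1|$. $\square$
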